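# The Size of Chaos in Moran Particle Approximations of Feynman-Kac Formulae on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Moran approximation of a Feynman-Kac flow $\eta_t$ on a compact connected manifold of dimension $d$. The $N$ particles move as Brownian motions with a smooth drift, and they reproduce according to a smooth nonnegative fitness function whose mean stays away from zero. We ask how many of them, observed at one instant, can pass for an independent sample from $\eta_t$.

For large $N$, uniformly in $t\ge1$ and $2\le q\le N$, the total variation distance between the law of $q$ particles and $\eta_t^{\otimes q}$ has exact order $1\wedge(\psi_d(q)/N)$. Here $\psi_d(q)$ equals $q$ for $d\le3$, $q\sqrt{1+\log q}$ for $d=4$, and $q^{2-4/d}$ for $d\ge5$. The whole system is contiguous to an independent sample when $d\le3$, and asymptotically singular to it when $d\ge4$.

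**Keywords:** Moran particle systems, Feynman-Kac formulae, propagation of chaos, contiguity, critical dimension.

**A.M.S. codes:** 60K35, 65C35, 60J70, 60G35.

## 1 Introduction

### 1.1 Background and Motivations

A particle approximation of a Feynman-Kac flow $(\eta_t)$ returns $N$ points, which are often used as if they had been drawn independently from $\eta_t$. The two basic schemes studied by Del Moral and Miclo [4] look very different in this respect.

In discrete time, when the mutation kernels have well behaved densities, the log-likelihood ratio of the whole system with respect to independent particles converges in law ([3], [4, Lemma 2.24]). No test can then separate the two with vanishing error, whatever the dimension.

In the continuous time Moran model, particles jump exactly onto one another. Someone who watches $q$ trajectories for a unit of time sees such a coincidence with probability of order $1\wedge(q^2/N)$. Section 3.3.1 of [4] discusses the corresponding estimate on path space, and proves the rate $1/N$ for one particle at a fixed time.

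What can be detected by someone who sees only the positions at time $t$? The diffusion has had time to separate most relatives, but not the most recent ones. We show that the answer depends on the dimension, and that four is the critical value.

For mean field jump models, bounds of order $q^2/N$ on bounded time intervals were obtained by Graham and Méléard [8], Del Moral and Miclo [5], and Paul, Pulvirenti and Simonella [15]. They give chaos for $q=o(\sqrt N)$. To our knowledge this was the best range known for the present model. Estimates on its empirical measure that are uniform in time are due to Rousset [16] and to Journel and Rousset [11].

Larger blocks have been treated when the interaction creates no exact copies. For diffusions interacting through their drifts, Lacker [13] found the optimal rate $q/N$. Lacker and Le Flem [14] made it uniform in time, and Hess-Childs and Rowan [9] proved an $\mathbb L^2$ version. Karjalainen, Lee, Singh and Vihola [12] treat large blocks for strongly mixing particle filters in discrete time. These arguments do not apply directly here, because selection puts mass on the diagonals.

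### 1.2 A Motivating Example

Take Brownian particles on the torus $\mathbb R^d/\mathbb Z^d$, with fitness equal to one. The difference of two particles has generator $\Delta$ and is reset to $0$ at rate $2/N$. Its stationary density is
$$1+\frac2N\sum_{m\in\mathbb Z^d\setminus\{0\}}\frac{e^{2\pi i\,m\cdot z}}{4\pi^2|m|^2+2/N}.$$
For $d\ge3$ the correction is of order $N^{-1}|z|^{2-d}$ near the origin. It is square integrable exactly when $d\le3$.

Heuristically, the likelihood ratio of $q$ particles is one plus a sum of about $q^2$ such corrections. For $d\le3$ this sum has size $q/N$. For $d\ge5$ it is dominated by the closest pair, at distance $q^{-2/d}$, which contributes $q^{2-4/d}/N$. Our results confirm this prediction for general fitness functions.

### 1.3 Description of the Model and Main Results

Let $E$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$, and let $dx$ be its normalized volume. Let $X$ be the diffusion with generator $L_t=\frac12\Delta+\langle b_t,\nabla\cdot\rangle$ and semigroup $P_{s,t}$. Given functions $U_t\ge0$ and a probability measure $\eta_0$, put
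$$Q_{s,t}f(x)=\mathbb E_{s,x}\Big[f(X_t)\,e^{\int_s^tU_u(X_u)du}\Big],\qquad \Phi_{s,t}(\mu)=\frac{\mu Q_{s,t}}{\mu Q_{s,t}1},\qquad\eta_t=\Phi_{0,t}(\eta_0).$$
We always make the following assumption.

$(\mathcal H)$ ***For every $j$, the mapping $t\mapsto(b_t,U_t)$ is continuous and bounded in the $C^j$ norm. Moreover $\inf_t\int U_t\,dx>0$.***

The Moran system $\xi_t=(\xi_t^1,\dots,\xi_t^N)$ of [4, Section 3.2] starts from $\eta_0^{\otimes N}$ and has generator
$$\mathcal L_t^{(N)}F(x)=\sum_iL_t^{(i)}F(x)+\frac1N\sum_{i\ne j}U_t(x_j)\big(F(x^{i,j})-F(x)\big).\tag{1}$$
A superscript $(i)$ indicates the variable concerned, and $x^{i,j}$ is $x$ with $x_i$ replaced by $x_j$. We write $\eta_t^N$ for the empirical measure and $\mathbb P_t^{N,q}$ for the law of $(\xi_t^1,\dots,\xi_t^q)$. The norm $\|\mu\|_{\rm tv}$ is half the total mass of $|\mu|$. Set
$$\psi_d(q)=\begin{cases}q&\text{if }d\le3,\\ q\sqrt{1+\log q}&\text{if }d=4,\\ q^{2-4/d}&\text{if }d\ge5.\end{cases}\tag{2}$$

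**Theorem 1.1** *Under $(\mathcal H)$ there exist positive constants $c,C,N_0$, depending only on $(E,b,U)$, such that for every $\eta_0$, $t\ge1$, $N\ge N_0$ and $2\le q\le N$,*
$$c\Big(1\wedge\frac{\psi_d(q)}N\Big)\ \le\ \big\|\mathbb P_t^{N,q}-\eta_t^{\otimes q}\big\|_{\rm tv}\ \le\ C\Big(1\wedge\frac{\psi_d(q)}N\Big).$$

Thus the distance tends to zero if and only if
$$q=o(N)\quad(d\le3),\qquad q=o\big(N/\sqrt{\log N}\big)\quad(d=4),\qquad q=o\big(N^{d/(2d-4)}\big)\quad(d\ge5).$$

**Theorem 1.2** *Assume $(\mathcal H)$, and let $t_N\ge1$ be any sequence of times.*

*(i) If $d\le3$, then for all Borel sets $\mathcal B_N\subset E^N$,*
$$\eta_{t_N}^{\otimes N}(\mathcal B_N)\to0\quad\Longrightarrow\quad\mathbb P(\xi_{t_N}\in\mathcal B_N)\to0.$$

*(ii) If $d\ge4$, $q_N\le N$ and $\psi_d(q_N)/N\to\infty$, then $\|\mathbb P_{t_N}^{N,q_N}-\eta_{t_N}^{\otimes q_N}\|_{\rm tv}\to1$. This applies in particular to $q_N=N$.*

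**Remarks 1.3:**

- By (i), in dimension at most three, every property that holds with high probability for an independent sample also holds with high probability for the Moran system.
- For time homogeneous coefficients, $\xi$ satisfies Doeblin's condition and $\eta_t$ converges in total variation. Both theorems therefore hold for the invariant law of the particle system.
- Condition $(\mathcal H)$ covers the robust filter for Riemannian diffusions of [4, Section 4.2.2], for any bounded continuous observation path, after adding a constant to the fitness.
- We do not identify the asymptotic constants in Theorem 1.1, and we prove contiguity only in the direction stated.

### 1.4 Outline and Contents

Section 2 sets up a hierarchy of equations for the correlation errors of the system. These quantities are classical in kinetic theory; see [15]. Their use in $\mathbb L^2$ comes from Bresch, Duerinckx and Jabin [2] and from Duerinckx and Jabin [6]. Our inequalities (11) have the form of those in [6, Lemma 2.1], except that one coefficient blows up at the final time.

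Section 3 deals with the diagonal source in two ways. We use norms whose resolution becomes finer as the observation time approaches. We also suppress the creation of correlations during a final interval of length $\tau$, which costs $q^2\tau/N$ in total variation. For $d\ge5$, what remains has $\mathbb L^2$ norm at most of order $q\tau^{1-d/4}/N$, and the two terms balance at $\tau=q^{-4/d}$.

The theorems are proved in Section 4. Throughout, $c$ and $C$ denote positive constants depending only on $(E,b,U)$, the sign $\asymp$ means comparison up to such constants, and $\bar U=\sup U$.

## 2 Structural Properties

### 2.1 The Limiting Process

We use two classical facts on parabolic equations [1, 7]. By $(\mathcal H)$, their constants are uniform in $s$.

- For $0\le t-s\le1$, the operator $Q_{s,t}$ preserves $C^\infty$ and is bounded on $C^1$ and on the Sobolev space $H^2$.
- For $0<\delta\le t-s\le1$, the kernels $P_{s,t}$ and $Q_{s,t}$ have densities that are bounded below and bounded in every $C^j(E\times E)$. These constants depend on $\delta$.

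In particular, for $s\ge1/4$ the density of $\eta_s$ is bounded below and bounded in every $C^j$.

By [4, Theorem 3.15], two-sided bounds on the density of $P_{s,s+1}$ and the boundedness of $U$ imply
$$\sup_{\mu,\nu}\|\Phi_{s,t}(\mu)-\Phi_{s,t}(\nu)\|_{\rm tv}\le Ce^{-c(t-s)}.$$
For smooth $f$, put
$$\bar Q_{s,t}=\frac{Q_{s,t}}{\eta_sQ_{s,t}1},\qquad v_{s,t}=\bar Q_{s,t}1,\qquad f_{s,t}=\bar Q_{s,t}(f-\eta_tf).$$
Both functions solve $(\partial_s+L_s+U_s-\eta_s(U_s))u=0$, and $\eta_s(v_{s,t})=1$, $\eta_s(f_{s,t})=0$. Moreover,
$$v_{s,t}\ge c,\qquad\|v_{s,t}\|_{C^1}\le C,\qquad\|f_{s,t}\|_{C^1}\le Ce^{-c(t-s)}\|f\|_{C^1}.\tag{3}$$
Indeed, the kernel bounds give $Q_{s,t}1(x)\le CQ_{s,t}1(y)$, and
$$f_{s,t}(x)=v_{s,t}(x)\,\big[\Phi_{s,t}(\delta_x)f-\Phi_{s,t}(\eta_s)f\big].$$
This proves the pointwise estimates. The derivatives are controlled by the first fact when $t-s\le1$, and by smoothing over $[s,s+1]$ otherwise.

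The next lemma is a time inhomogeneous version of estimates in [11], and we follow their argument.

**Lemma 2.1** *If $f$ is smooth and $\|f\|_{C^1}\le1$, then for all $t\ge0$ and $p\ge2$,*
$$\mathbb E\big[|\eta_t^Nf-\eta_tf|^p\big]^{1/p}\le C\sqrt{p/N},\qquad|\mathbb E\,\eta_t^Nf-\eta_tf|\le C/N.$$

**Proof:** Put $G_s=\eta_s^N(f_{s,t})/\eta_s^N(v_{s,t})$, so that $G_t=\eta_t^Nf-\eta_tf$. By (1), the numerator and the denominator each have a drift equal to $(\eta_s-\eta_s^N)(U_s)$ times themselves. The first order terms in Itô's formula therefore cancel.

By (3), the remaining drift of $G$, its jumps, and the derivative of its predictable bracket are all bounded by $Ce^{-c(t-s)}/N$. Hence $G_t=G_0+M_t+O(1/N)$, where $M$ is a martingale whose jumps and total bracket are at most $C/N$. Bernstein's inequality for martingales [17, Lemma 2.1] gives
$$\mathbb P(|M_t|\ge y)\le2e^{-cNy^2/(1+y)}.$$
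Hoeffding's inequality applies to $|G_0|\le C|\eta_0^N(f_{0,t})|$. Since $|G_t|\le2$, we obtain $\mathbb P(|G_t|\ge y)\le Ce^{-cNy^2}$, which proves the first claim. The second follows from
$$\mathbb EG_0=\mathbb E\big[\eta_0^N(f_{0,t})\,(1/\eta_0^N(v_{0,t})-1)\big]=O(1/N).\qquad∎$$

### 2.2 A Scale of Hilbert Norms

Let $(\phi_n)$ be a real orthonormal basis of $\mathbb L^2(dx)$ with $-\Delta\phi_n=\lambda_n\phi_n$, and fix $r=d+4$. Sobolev's embedding and Weyl's law give
$$\sum_n(1+\lambda_n)^{-r}\|\phi_n\|_{C^2}^2<\infty.\tag{4}$$
For $0<\sigma\le2$ and $\mathbf n=(n_1,\dots,n_k)$, put $\phi_{\mathbf n}=\bigotimes_i\phi_{n_i}$ and $w_{\mathbf n}=\prod_i(1+\sigma\lambda_{n_i})^r$. For a function $F$ and a signed measure $\mu$ on $E^k$, define
$$|F|_{(\sigma)}^2=\sum_{\mathbf n}w_{\mathbf n}\langle F,\phi_{\mathbf n}\rangle^2,\qquad\|\mu\|_{(\sigma)}^2=\sum_{\mathbf n}w_{\mathbf n}^{-1}\mu(\phi_{\mathbf n})^2.$$
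These norms are dual to each other. As $\sigma\downarrow0$, the second increases to the $\mathbb L^2$ norm of the density of $\mu$, or to $+\infty$ if there is no square integrable density.

Let $|F|_{(\sigma),i}$ be defined like $|F|_{(\sigma)}$, with an extra weight $1+\lambda_{n_i}$. In one variable, uniformly in $\sigma$,
$$|f|_{(\sigma)}^2\asymp\|f\|_2^2+\sigma^r\|f\|_{H^r}^2,\qquad|f|_{(\sigma),1}^2\asymp\|f\|_{H^1}^2+\sigma^r\|f\|_{H^{r+1}}^2.\tag{5}$$

From now on $s\ge1/4$, and we often omit the time index. Introduce the operators
$$\Pi f=f-\eta f,\qquad Bf=U\,\Pi f,\qquad\mathcal A=L+B-\eta(U),$$
and, for functions of two variables,
$$DF(x)=U(x)\,\big((\Pi\otimes\Pi)F\big)(x,x).$$
They act on measures from the right. For instance $\dot\eta=\eta(L+B)$. The operator $D^{(ij)}$ merges the variables $x_i$ and $x_j$ into $x_j$.

Since $\eta$ has a bounded density, $\|\eta\|_{(\sigma)}\le C$. By (5), $\Pi$ and multiplication by $U$ are bounded for both norms in (5), and $|\langle b,\nabla f\rangle|_{(\sigma)}\le C|f|_{(\sigma),1}$.

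The dimension enters through the functions
$$\kappa(\sigma)=\sigma^{1-(d\vee3)/2},\qquad A(\rho)^2=1+\int_\rho^1\kappa(\sigma)\,d\sigma\quad(0\le\rho\le1).\tag{6}$$
Thus $A(\rho)^2$ is of order $1$, $1+\log(1/\rho)$ or $\rho^{2-d/2}$, according as $d\le3$, $d=4$ or $d\ge5$.

**Lemma 2.2** *For functions of two variables, $|DF|_{(\sigma)}^2\le C\kappa(\sigma)\big(|F|_{(\sigma),1}^2+|F|_{(\sigma),2}^2\big)$.*

**Proof:** It suffices to treat the restriction $x\mapsto F(x,x)$. On a torus its Fourier coefficient of index $l$ is $\sum_{m+n=l}\hat F(m,n)$. Put $w(m)=(1+\sigma|m|^2)^r$. We have $w(m+n)\le4^rw(n)$ when $|m|\le|n|$. By the Cauchy-Schwarz inequality, the constant is at most
$$\sup_l\sum_{m+n=l}\frac{w(l)}{w(m)w(n)(2+|m|^2+|n|^2)}\le C\sum_{m\in\mathbb Z^d}\frac1{w(m)(1+|m|^2)}\le C\kappa(\sigma).$$
On $E$, take finitely many smooth functions $\chi_u$, supported in charts, with $\sum_u\chi_u^2=1$. Apply the torus estimate to each $(\chi_u\otimes\chi_u)F$. Cutoffs and changes of coordinates are bounded on Sobolev spaces, hence for both norms in (5) and for their Hilbert tensor products. ∎

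Fix $t$ and $\sigma_0\in(0,1]$. For $t-1\le s\le t$ we use the resolution
$$\sigma=\sigma(s)=\sigma_0+\frac{t-s}{2r}.$$

**Lemma 2.3** *Let $\mu_s$ and $\alpha_s$ be signed measures on $E^k$, and let $\beta_{ij,s}$ be signed measures on $E^{k-1}$, all bounded in total variation. Suppose that, in the weak sense,*
$$\dot\mu=\sum_i\mu\mathcal A^{(i)}+\alpha+\sum_{i\ne j}\beta_{ij}D^{(ij)}.\tag{7}$$
*Then for almost every $s$,*
$$\frac d{ds}\|\mu\|_{(\sigma)}^2\le C\Big(k\|\mu\|_{(\sigma)}^2+k^{-1}\|\alpha\|_{(\sigma)}^2+k^3\kappa(\sigma)\max_{i\ne j}\|\beta_{ij}\|_{(\sigma)}^2\Big).$$

**Proof:** Put $F=\sum_{\mathbf n}w_{\mathbf n}^{-1}\mu(\phi_{\mathbf n})\phi_{\mathbf n}$, $a=\|\mu\|_{(\sigma)}=|F|_{(\sigma)}$ and $\mathcal D=\sum_i|F|_{(\sigma),i}^2$. By (4), $\mathcal D$ is finite and $a^2$ may be differentiated term by term.

The derivative of the weights contributes at most $\mathcal D/2$. The rest is $2\dot\mu(F)$, in which the Laplacians contribute $ka^2-\mathcal D$. The other parts of the operators $\mathcal A^{(i)}$ contribute at most $Ca\sqrt{k\mathcal D}+Cka^2$, and $\alpha$ contributes at most $2a\|\alpha\|_{(\sigma)}$.

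By Lemma 2.2, tensorized with the identity, the last sum in (7) contributes at most
$$C\sqrt\kappa\,\max\|\beta_{ij}\|_{(\sigma)}\sum_{i\ne j}\big(|F|_{(\sigma),i}+|F|_{(\sigma),j}\big)\le C\sqrt{\kappa k^3\mathcal D}\,\max\|\beta_{ij}\|_{(\sigma)}.$$
Young's inequality absorbs the two terms containing $\sqrt{\mathcal D}$ into the remaining $-\mathcal D/2$. ∎

### 2.3 Correlation Errors

Write $m_k=m_k(s)=\mathbb P_s^{N,k}$. By (1) and exchangeability, the following equations hold with $\varepsilon=1/N$:
$$\begin{aligned}\dot m_k(F)={}&\sum_im_k(L^{(i)}F)+\varepsilon\sum_{i\ne j\le k}\int U(x_j)\big(F(x^{i,j})-F(x)\big)\,dm_k\\&+(1-k\varepsilon)\sum_{i\le k}\int U(x_{k+1})\big(F(x^{i,k+1})-F(x)\big)\,dm_{k+1}.\end{aligned}\tag{8}$$
With $Y_i=\delta_{x_i}-\eta$, the correlation errors are
$$c_k=m_k\Pi^{\otimes k}=\int Y_1\otimes\dots\otimes Y_k\,dm_k,\qquad c_0=1,\quad c_{-1}=0.$$
They are symmetric. They are also *centered*, meaning that integrating out any one variable gives zero. Conversely,
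$$m_k=\sum_{I\subset\{1,\dots,k\}}c_{|I|}^{(I)}\otimes\eta^{\otimes I^c}.\tag{9}$$
We put $c_{k+1}[U](F)=c_{k+1}(F\otimes U)$.

**Lemma 2.4** *Let $(m_k)_{k\le K}$ be any time dependent family of symmetric signed measures of mass one, each of which is a marginal of the next. Let $\varepsilon$ be a bounded function of time. Then (8) holds for all $k<K$ if and only if, for all $k<K$, the measure $c_k$ solves (7) with*
$$\begin{aligned}\alpha=\alpha_k&=-k(1-k\varepsilon)c_{k+1}[U]+\varepsilon k^2\eta(U)c_k-\varepsilon(2k-1)\sum_i\big(c_k+\eta^{(i)}\otimes c_{k-1}\big)B^{(i)},\\ \beta_{ij}&=\varepsilon\big(c_{k-1}+\eta^{(j)}\otimes c_{k-2}\big).\end{aligned}\tag{10}$$
*If $K=N$ and $\varepsilon=1/N$, the level $k=N$ may be included.*

**Proof:** We use the identities
$$U(x_j)Y_j=(Y_j+\eta)B,\qquad U(x_j)Y_j\otimes Y_j=(Y_j+\eta)D,\qquad U(x_j)=\eta(U)+Y_j(U).$$
Consider the $i$-th factor of $c_k$. The diffusion and the derivative of $\eta$ contribute
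$$c_kL^{(i)}-(\eta^{(i)}\otimes c_{k-1})B^{(i)}.$$
A jump of $i$ onto $j$ replaces this factor by $U(x_j)(Y_j-Y_i)$. For $j=k+1$, by symmetry, the result integrates to
$$(c_k+\eta^{(i)}\otimes c_{k-1})B^{(i)}-\eta(U)c_k-c_{k+1}[U].$$
For $j\le k$ it integrates to
$$(c_{k-1}+\eta^{(j)}\otimes c_{k-2})D^{(ij)}-(c_k+\eta^{(j)}\otimes c_{k-1})B^{(j)}.$$
Summing with the weights $1-k\varepsilon$ and $\varepsilon$ gives (10).

This computation shows that the defect in (7) is the image under $\Pi^{\otimes k}$ of the defect in (8). The defects in (8) are marginals of one another, because $\varepsilon+(1-k\varepsilon)=1-(k-1)\varepsilon$. If the defect of order $k-1$ vanishes, that of order $k$ is centered and equals its image. The converse follows by induction. ∎

The next estimate is our source of uniformity in time.

**Lemma 2.5** *For the particle system, at all times and for $1\le k\le N$,*
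$$\|c_k\|_{(1)}\le(Ck/N)^{k/2},\qquad\|c_1\|_{(1)}\le C/N.$$

**Proof:** The second bound follows from Lemma 2.1 and (4). For the first, take $Y_i=\delta_{\xi_s^i}-\eta_s$, so that $\|Y_i\|_{(1)}\le M$ for a constant $M$. Put $p_j=\sum_iY_i^{\otimes j}$. Lemma 2.1, (4) and Minkowski's inequality give
$$\mathbb E\exp\big(z\|p_1\|_{(1)}\big)\le Ce^{CNz^2}\qquad(z>0).$$

Let $\Sigma_k$ be the $k$-th elementary symmetric polynomial of $Y_1,\dots,Y_N$ in the symmetric tensor algebra. Then $c_k=\binom Nk^{-1}\mathbb E\Sigma_k$. Newton's identities read, as formal power series,
$$\sum_kz^k\Sigma_k=\exp\Big(\sum_{j\ge1}(-1)^{j-1}z^jp_j/j\Big).$$
The norm is submultiplicative, since symmetrization is an orthogonal projection. Hence, for $Mz\le1/2$,
$$z^k\|\Sigma_k\|_{(1)}\le\exp\big(z\|p_1\|_{(1)}+NM^2z^2\big).$$
Choose $z=\sqrt{k/N}/(2M)$ and use $\binom Nk\ge(N/k)^k$. ∎

## 3 A Truncated Hierarchy

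We work on a window $[s_0,t]$ with $s_0\ge1/4$ and $t-s_0\le t_0$, where $t_0\le1/4$ is a small constant. Given $K\le N$ and $\tau\in[0,1]$, put
$$\varepsilon(s)=N^{-1}\,1_{\{s\le t-\tau\}}.$$
Let $(\tilde c_k)_{1\le k\le K}$ solve (7) and (10) with this function $\varepsilon$ and with
$$\tilde c_0=1,\qquad\tilde c_{-1}=\tilde c_{K+1}=0,\qquad\tilde c_k(s_0)=c_k(s_0).$$
This system is a bounded perturbation of the mutation equations. Duhamel's formula therefore gives a unique solution among signed measures. It is symmetric and centered, since every term preserves these properties.

Define $\tilde m_k$ from $\tilde c$ by (9). These measures need not be positive. By Lemma 2.4 they solve (8), with $\varepsilon(s)$, for $k<K$.

### 3.1 The Cost of Truncation

We iterate the hierarchy along a Yule process, in the spirit of [8, 13].

**Lemma 3.1** *If $t_0$ is small enough, then for $q\le K/2$,*
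$$\|m_q(t)-\tilde m_q(t)\|_{\rm tv}\le Cq^2\tau/N+e^{-K}.$$

**Proof:** Put $\mu_k=m_k-\tilde m_k$. The total mass of $|c_k(s_0)|$ is at most $2^k$, and $k\varepsilon\le1$. Gronwall's lemma thus bounds the mass of each $|\tilde c_k|$ by $2^Ke^{CKt_0}$. By (9), $\|\mu_K\|_{\rm tv}\le(4e)^K$ if $t_0$ is small.

For $k<K$, subtracting the two versions of (8) gives
$$\dot\mu_k=\mu_k\mathcal G_k+k\bar U(\mu_{k+1}J_k-\mu_k)+\mathcal R_k.$$
Here $\mathcal G_k$ is the Markov generator in the first line of (8), and $J_k$ is the Markov kernel
$$J_kF(x)=F(x)+\frac{(1-k\varepsilon)U(x_{k+1})}{k\bar U}\sum_{i\le k}\big(F(x^{i,k+1})-F(x)\big).$$
The remainder $\mathcal R_k$ comes from replacing $1/N$ by $\varepsilon(s)$, and it involves only the probability measures $m_k$ and $m_{k+1}$. Hence $\|\mathcal R_k\|_{\rm tv}\le Ck^2N^{-1}1_{\{s>t-\tau\}}$. Since Markov kernels contract total variation,
$$\|\mu_k(s)\|_{\rm tv}\le\int_{s_0}^se^{-k\bar U(s-u)}\Big(k\bar U\|\mu_{k+1}(u)\|_{\rm tv}+\|\mathcal R_k(u)\|_{\rm tv}\Big)du.$$
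Let $(n_u)$ be the Yule process of rate $\bar U$ started from $q$. Iterating up to level $K$ gives
$$\|\mu_q(t)\|_{\rm tv}\le\frac CN\int_0^{\tau\wedge t_0}\mathbb E[n_u^2]\,du+(4e)^K\,\mathbb P(n_{t_0}\ge K).$$
The variable $n_u$ is a sum of $q$ independent geometric variables with parameter $e^{-\bar Uu}$. Thus $\mathbb E[n_u^2]\le Cq^2$, and $\mathbb E[\theta^{n_{t_0}}]\le(2\theta)^q$ whenever $\theta\bar Ut_0\le1/2$. With $\theta=32e^4$, the last probability is at most $(2/\theta)^{K/2}=(4e^2)^{-K}$. ∎

### 3.2 $\mathbb L^2$ Estimates

Put $a_k(s)=\|\tilde c_k(s)\|_{(\sigma(s))}$. By (10),
$$\|\alpha_k\|_{(\sigma)}\le Ck(a_k+a_{k+1})+C\varepsilon k^2a_{k-1},\qquad\|\beta_{ij}\|_{(\sigma)}\le C\varepsilon(a_{k-1}+a_{k-2}).$$
Since $\kappa$ is bounded below, Lemma 2.3 yields
$$\frac d{ds}a_k^2\le C_*k\,(a_k^2+a_{k+1}^2)+C_*\varepsilon^2\kappa\,k^3(a_{k-1}^2+a_{k-2}^2).\tag{11}$$
The constant $C_*$ does not depend on $t_0$. We now fix $t_0$ so that Lemma 3.1 holds and $4C_*t_0\le\log2$. We solve (11) by the Cauchy-Kovalevskaya device of a shrinking radius.

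**Lemma 3.2** *Suppose that $Z\ge2K$ and*
$$\int_{s_0}^t\big(2C_*+8C_*Z^2\varepsilon^2\kappa\big)\,ds\le\log2.\tag{12}$$
*Then, whatever the initial data, for all $s\in[s_0,t]$,*
$$\sum_{k=1}^K\frac{(Z/2)^k}{k!}a_k(s)^2\le1+\sum_{k=1}^K\frac{Z^k}{k!}a_k(s_0)^2.$$

**Proof:** Define $z$ by $z(s_0)=Z$ and $\dot z/z=-2C_*-8C_*Z^2\varepsilon^2\kappa$. Then $K\le Z/2\le z\le Z$. Put $y_k=z^ka_k^2/k!$, with $y_0=1$ and $y_{-1}=0$. Since $k\le z$, (11) gives
$$\dot y_k\le k(\dot z/z+C_*)y_k+C_*(k+1)y_{k+1}+C_*\varepsilon^2\kappa Z^2(ky_{k-1}+2ky_{k-2}).$$
Sum over $k$ and write $\mathcal N=\sum_kky_k$. We get
$$\frac d{ds}\sum_{k=1}^Ky_k\le(\dot z/z+2C_*)\mathcal N+C_*\varepsilon^2\kappa Z^2(5+8\mathcal N)=5C_*\varepsilon^2\kappa Z^2.$$
By (12), the integral of the right hand side is less than one. ∎

We now also allow $\sigma_0=0$. Let $R=e^{\sigma_0\Delta}$ and $\nu=\eta_tR$. The density of $\nu$ is bounded above and below. Denote by $\zeta_k$ the density of $\tilde c_k(t)R^{\otimes k}$ with respect to $\nu^{\otimes k}$, and by $\ell_q$ that of $\tilde m_q(t)R^{\otimes q}$ with respect to $\nu^{\otimes q}$. Their $\mathbb L^p$ norms refer to these product measures. Since $e^{-2\sigma_0\lambda}\le C(1+\sigma_0\lambda)^{-r}$, there is a constant $C_1\ge1$ such that
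$$\|\zeta_k\|_2^2\le C_1^k\,a_k(t)^2.\tag{13}$$

**Proposition 3.3** *There exist $\epsilon_0,\epsilon_1\in(0,1/2)$ with the following property. Let $t\ge1/2$, $s_0=t-t_0$ and $\tau,\sigma_0\in[0,1]$. Suppose that $A=A(\tau\vee\sigma_0)$ is finite and that $K=\lfloor\epsilon_0N/A\rfloor\ge8$. Then on the whole window*
$$a_k^2\le2\,k!\,K^{-k}\quad(1\le k\le K),\qquad a_1\le C/K,\tag{14}$$
*and for $q\le\epsilon_1K$,*
$$\|\ell_q-1\|_2\le Cq/K.\tag{15}$$

**Proof:** When $\sigma_0=0$ we compute the norms with a small positive value of $\sigma_0$ and conclude by monotone convergence. By (6),
$$\int_{s_0}^t\varepsilon^2\kappa\,ds\le CA^2/N^2\le C\epsilon_0^2/K^2.\tag{16}$$
Thus (12) holds with $Z=2K$ if $\epsilon_0$ is small.

Since $\sigma(s_0)\ge t_0/(2r)$, Lemma 2.5 gives $a_k(s_0)^2\le(Ck/N)^k$. The initial sum in Lemma 3.2 is then at most $\sum_{k\ge1}(C\epsilon_0)^k\le1$. This proves the first bound in (14). The second follows from (11) with $k=1$, together with (16), $a_2\le2/K$ and $a_1(s_0)\le C/N$.

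The terms of (9) are orthogonal in $\mathbb L^2(\nu^{\otimes q})$. Therefore
$$\|\ell_q-1\|_2^2=\sum_{k=1}^q\binom qk\|\zeta_k\|_2^2\le\frac{Cq}{K^2}+2\sum_{k\ge2}\Big(\frac{C_1q}K\Big)^k.$$
This gives (15) with $\epsilon_1=1/(3C_1)$. ∎

## 4 Asymptotic Behavior

In this section $\psi=\psi_d(q)$, and $K$ is chosen as in Proposition 3.3 unless stated otherwise.

### 4.1 The Upper Bound

**Proof of the upper bound in Theorem 1.1:** Take $\sigma_0=0$ and $\tau=q^{-4/(d\vee4)}$. Then $q^2\tau\le\psi$ and $qA\asymp\psi$.

If $K<8$ or $q>\epsilon_1K$, then $\psi/N\ge c$ and there is nothing to prove. Otherwise, Lemma 3.1 and (15) give
$$\|\mathbb P_t^{N,q}-\eta_t^{\otimes q}\|_{\rm tv}\le\frac{Cq^2\tau}N+e^{-K}+\frac{Cq}K\le\frac{C\psi}N.\qquad∎$$

### 4.2 A Pair Statistic

Let $\Lambda_j=\{n:2^j<\lambda_n\le2^{j+1}\}$. The local Weyl law [10] states that $\sum_{\lambda_n\le\lambda}\phi_n(x)^2$ is asymptotic to a positive constant times $\lambda^{d/2}$, uniformly in $x$. Hence, for $j\ge j_0$,
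$$\sum_{n\in\Lambda_j}\phi_n(x)^2\asymp|\Lambda_j|\asymp2^{jd/2}.\tag{17}$$
The constant $j_0$ will be enlarged once, in the proof of Lemma 4.2. In Sections 4.2 and 4.3 we take
$$\tau=0,\qquad\sigma_0=2^{-j_1},\qquad j_1=j_0\vee\Big\lceil\frac4{d\vee4}\log_2q\Big\rceil.$$
Then $qA\asymp\psi$, $\kappa(\sigma_0)\le C\psi$ and $A^2\asymp\sum_{j=j_0}^{j_1}2^{j(d/2-2)}$.

Define
$$h_0=\sum_{j=j_0}^{j_1}2^{-j}\sum_{n\in\Lambda_j}\phi_n\otimes\phi_n.$$
Let $h$ be obtained from $h_0$ by centering each variable with respect to $\nu$, and put
$$S=\sum_{1\le i<j\le q}h_{ij},\qquad h_{ij}=h(x_i,x_j).$$
By (17),
$$\|h\|_\infty\le C\psi,\qquad\sup_x\int h(x,y)^2\,\nu(dy)\le CA^2,\qquad\|h\|_{\rm op}\le C,\tag{18}$$
where the last norm is that of the integral operator on $\mathbb L^2(\nu)$.

Let $g$ be the solution of
$$\dot g=g(\mathcal A^{(1)}+\mathcal A^{(2)})+\frac2N\,\eta D,\qquad g(s_0)=c_2(s_0).$$
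We write $W(g)=g^{(12)}\otimes g^{(34)}+g^{(13)}\otimes g^{(24)}+g^{(14)}\otimes g^{(23)}$.

**Lemma 4.1** *If $K\ge8$, then $\|\tilde c_2-g\|_{(\sigma)}\le CK^{-3/2}$ on the window, and*
$$\|\zeta_4-W(\zeta_2)\|_2\le C(N^{-2}+K^{-5/2}).$$

**Proof:** The difference $\tilde c_2-g$ starts from zero and solves (7) with $\alpha=\alpha_2$ and $\beta_{ij}=\tilde c_1/N$. By (10) and (14), $\|\alpha_2\|_{(\sigma)}\le CK^{-3/2}$. Lemma 2.3 and (16) give the first claim.

The difference $\tilde c_4-W(g)$ has initial norm at most $CN^{-2}$, by Lemma 2.5. It solves (7) with
$$\alpha=\alpha_4,\qquad\beta_{ij}=N^{-1}\big(\tilde c_3+\eta^{(j)}\otimes(\tilde c_2-g)\big).$$
These terms have norms at most $CK^{-5/2}$ and $CN^{-1}K^{-3/2}$. The same argument bounds the final norm of the difference by $C(N^{-2}+K^{-5/2})$. Replacing $W(g)$ by $W(\tilde c_2)$ costs at most $CK^{-5/2}$, and we conclude as in (13). ∎

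**Lemma 4.2** *There is a constant $K_0$ such that $\bar h:=\nu^{\otimes2}(\zeta_2h)\ge cA/K$ whenever $K\ge K_0$.*

**Proof:** Let $n\in\Lambda_j$ and $f=\phi_n$. The measure $g$ is centered and $\partial_sf_{s,t}=-\mathcal Af_{s,t}$. Hence
$$g_t(f\otimes f)=c_2(s_0)(f_{s_0,t}\otimes f_{s_0,t})+\frac2N\int_{s_0}^t\eta_s(U_sf_{s,t}^2)\,ds.\tag{19}$$

The kernel of $Q_{s_0,t}$ and the density of $\eta_t$ are smooth. Integration by parts therefore gives $|\eta_tf|+\|f_{s_0,t}\|_{H^r}\le C2^{-j}$. By Lemma 2.5, the first term in (19) is at most $C4^{-j}/N$ in absolute value.

The integrand of the second term is nonnegative. Since $Q_{s,t}$ is bounded on $H^2$, we have $\|\partial_s\bar Q_{s,t}f\|_2\le C2^j$. For $t-s\le\delta2^{-j}$ this gives $\|f_{s,t}-f\|_2\le C(\delta+2^{-j})$, and so
$$\eta_s(U_sf_{s,t}^2)\ge c\int U_s\phi_n^2\,dx-C(\delta^2+4^{-j}).$$
By (17) and $(\mathcal H)$, the sum of these lower bounds over $\Lambda_j$ is at least $c|\Lambda_j|$, provided $\delta$ is small and $j_0$ is large.

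For $j\le j_1$ the factors $e^{-2\sigma_0\lambda_n}$ lie in $[e^{-4},1]$. Taking $j_0$ large enough to absorb the first term of (19), we obtain
$$\sum_{n\in\Lambda_j}e^{-2\sigma_0\lambda_n}g_t(\phi_n\otimes\phi_n)\ge c\,2^{-j}|\Lambda_j|/N.$$
Thus $g_t(R^{\otimes2}h_0)\ge cA^2/N\ge cA/K$.

Finally, $\bar h=\tilde c_2(t)(R^{\otimes2}h_0)$ because $\tilde c_2$ is centered. By Lemma 4.1, this differs from $g_t(R^{\otimes2}h_0)$ by at most $CAK^{-3/2}$. ∎

### 4.3 The Lower Bound and Asymptotic Singularity

**Proof of the lower bound in Theorem 1.1:** We first estimate $\|S\|_4$ under $\nu^{\otimes q}$. Each term in the expansion of $S^4$ corresponds to a multigraph with four edges. Its integral vanishes if some vertex has degree one, so only graphs with at most four vertices remain.

Graphs with four vertices are pairs of double edges or four-cycles, and each contributes at most $\|h\|_2^4$. Graphs with three vertices contribute at most $\nu^{\otimes3}(h_{12}^2h_{13}^2)\le CA^4$, by the Cauchy-Schwarz inequality. Graphs with two vertices contribute at most $\|h\|_\infty^2\|h\|_2^2$. By (18),
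$$\|S\|_4^4\le C(q^4A^4+q^3A^4+q^2\psi^2A^2)\le C(qA)^4.$$

Suppose that $\psi\le\epsilon_2N$, with $\epsilon_2$ so small that $K\ge K_0\vee8$ and $q\le\epsilon_1K$. Orthogonality, Lemma 4.2 and Hölder's inequality give
$$\frac{cq^2A}K\le\binom q2\bar h=\nu^{\otimes q}\big((\ell_q-1)S\big)\le\|\ell_q-1\|_1^{1/2}\,\|\ell_q-1\|_2^{1/2}\,\|S\|_4.$$
Together with (15), this yields $\|\ell_q-1\|_1\ge cq/K$. Since $R^{\otimes q}$ is a Markov kernel, Lemma 3.1 implies
$$\|\mathbb P_t^{N,q}-\eta_t^{\otimes q}\|_{\rm tv}\ge cq/K-e^{-K}.$$
After decreasing $\epsilon_2$, which forces $K$ to be large, the right hand side is at least $c\psi/N$.

For larger $q$, choose $N_0$ with $\psi_d(2)\le\epsilon_2N_0$. The distance is nondecreasing in $q$, and $\psi_d(q+1)\le4\psi_d(q)$. Applying the previous bound to the largest $q'$ with $\psi_d(q')\le\epsilon_2N$ gives a positive constant. ∎

**Proof of Theorem 1.2 (ii):** Fix $x\ge1$. By monotonicity we may replace $q_N$ by the smallest $q$ with $\psi_d(q)\ge xN$. Then $q\to\infty$ and $q/K\asymp x$. Since $d\ge4$, we also have $A\to\infty$.

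We compute the first two moments of $S$ under $\mathbb P_{t_N}^{N,q}R^{\otimes q}$. They involve only marginals of order at most four. By Lemma 3.1, replacing these by the measures $\ell_k\nu^{\otimes k}$ changes the mean and the variance by $O(q^8e^{-K})=o(1)$.

After this replacement, the mean is $\binom q2\bar h\ge cx\psi$. Using (9), (14), (18) and the centering of $h$, we find
$$\begin{aligned}\nu^{\otimes2}(\ell_2h^2)&\le\|h\|_2^2+\|h\|_\infty\|h\|_2\big(2\|\zeta_1\|_2+\|\zeta_2\|_2\big)\le CxA^2,\\ \big|\nu^{\otimes3}(\ell_3h_{12}h_{13})\big|&\le\|h_{12}h_{13}\|_2\big(\|\zeta_2\|_2+\|\zeta_3\|_2\big)\le CA^2/K.\end{aligned}$$

For disjoint pairs only $\zeta_4$ contributes. The first term of $W(\zeta_2)$ gives $\bar h^2$, and each of the other two gives at most $\|h\|_{\rm op}^2\|\zeta_2\|_2^2$. By Lemma 4.1 and the inequality $A/N\le1/K$,
$$\nu^{\otimes4}(\ell_4h_{12}h_{34})\le\bar h^2+C(K^{-2}+A^2K^{-5/2}).$$
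Consequently
$${\rm Var}(S)\le Cx\psi^2+Cx^2\psi^2(A^{-2}+K^{-1/2})+o(1)=(Cx+o(1))\,\psi^2.$$

Under $\nu^{\otimes q}$ the statistic $S$ has mean zero and variance at most $C\psi^2$. Apply Chebyshev's inequality, under both laws, to the event $\{S\ge cx\psi/2\}$. The lower limit of the distance is at least $1-C/x$, and $x$ is arbitrary. ∎

### 4.4 Contiguity of the Whole System

Proposition 3.3 reaches only a small fraction of the particles. To pass to all of them, we use the fact that over a short time few particles interact. The others matter only through a finite vector of counts.

**Proof of Theorem 1.2 (i):** Here $d\le3$, so $A(0)<\infty$.

*Step 1: a positive fraction of the particles.* Apply Lemma 3.1 and Proposition 3.3 with $\tau=\sigma_0=0$. There is $\epsilon\in(0,1/2)$ such that, for large $N$, $s\ge1/2$, $q\le\epsilon N$ and $0\le F\le1$,
$$\mathbb P_s^{N,q}(F)\le C\sqrt{\eta_s^{\otimes q}(F)}+e^{-cN}.\tag{20}$$

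*Step 2: all the particles, over a short time.* Write $t=t_N$ and $s=t-t_1$, where $t_1\le t_0$ is a small constant. Let $\mathcal M$ be the transition kernel of the particle system from $s$ to $t$.

Restart the system at time $s$ from $\eta_s^{\otimes N}$. Its correlation errors solve the hierarchy of Section 3 with $K=N$, $\tau=0$ and zero initial data. No truncation occurs, because $1-N\varepsilon=0$.

We have $\int_s^t\kappa\le C\sqrt{t_1}$ uniformly in $\sigma_0$. Condition (12) therefore holds with $Z=2C_1N$ when $t_1$ is small. By Lemma 3.2 and (13), with $\sigma_0\downarrow0$, the density of $\eta_s^{\otimes N}\mathcal M$ with respect to $\eta_t^{\otimes N}$ has squared $\mathbb L^2$ norm at most $2$. Hence
$$\eta_s^{\otimes N}\mathcal M(\mathcal B_N)\le\sqrt{2\,\eta_t^{\otimes N}(\mathcal B_N)}\longrightarrow0.\tag{21}$$
We fix such a $t_1$, requiring also that $8\bar Ut_1\le\epsilon$.

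*Step 3: a factorization of $\mathcal M$.* Give each ordered pair $(i,j)$ a Poisson clock of rate $\bar U/N$. When it rings, $i$ jumps onto $j$ with probability $U(\xi^j)/\bar U$. Particles involved in no ring during $(s,t]$ move independently according to $P_{s,t}$.

Put $\delta=\epsilon/4$. The density of $P_{s,t}$ is bounded below and Lipschitz, uniformly in $s$. So there is a fixed partition $E_1,\dots,E_M$ of $E$ into sets of positive volume such that
$$P_{s,t}(x,\cdot)\ge(1-\delta)\sum_{u=1}^M\pi_u(x)\,{\rm Unif}(E_u),\qquad\pi_u(x)=P_{s,t}(x,E_u)\ge c.$$
Each free particle can therefore be moved as follows. With probability $1-\delta$ it draws a label with law $\pi(\xi_s^i)$, and then a uniform point of the corresponding cell. With probability $\delta$ it uses the residual kernel.

Let $\omega$ collect the clocks and these coin tosses. It is independent of $\xi_s$. Let $I=I(\omega)$ be the set of particles that are involved in a ring or use the residual kernel. By the law of large numbers, $|I|\le\epsilon N$ with probability tending to one.

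The configuration $\xi_t$ is obtained from $\omega$, the positions $\xi_s^I$ and the labels by a Markov kernel. This kernel does not depend on the law of $\xi_s$.

*Step 4: comparison of the counts.* Fix $\omega$ with $q=|I|\le\epsilon N$, and put $n=N-q$. Let $V\in\mathbb N^M$ count the labels. Write $\mathbb P$ when $\xi_s$ has its true law, and $\mathbb Q$ when it has law $\eta_s^{\otimes N}$.

Both laws are exchangeable, so we may average over permutations of the labels. The probability of $\{\xi_t\in\mathcal B_N\}$ is then the expectation of $F(\xi_s^I,V)$, for one function $0\le F\le1$ common to $\mathbb P$ and $\mathbb Q$.

Given $\xi_s$, the labels are independent. Since $\pi_u\ge c$, each of them can be drawn uniformly with a fixed positive probability. Except on an event of exponentially small probability, a fixed fraction of them are drawn in this way. Stirling's formula then gives, for all $v$,
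$$\mathbb P(V=v\mid\xi_s)\le CN^{-(M-1)/2}.$$
Under $\mathbb Q$, the vector $V$ is multinomial and independent of $\xi_s^I$. For fixed $y>0$ and large $N$, Stirling's formula gives
$$\mathbb Q(V=v)\ge c_yN^{-(M-1)/2}$$
for every possible value $v$ with $|v-n\eta_s(\pi)|\le y\sqrt N$. Finally, the functions $\pi_u$ are uniformly smooth, so Lemma 2.5 gives
$$\mathbb E_{\mathbb P}\big[(V_u-n\eta_s(\pi_u))^2\big]\le n+n^2|c_2(s)(\pi_u\otimes\pi_u)|\le CN.$$

Put $\bar F(x)=\sum_vF(x,v)\,\mathbb Q(V=v)$. These three estimates and (20) yield
$$\mathbb E_{\mathbb P}F\le\frac C{y^2}+C_y\,\mathbb P_s^{N,q}(\bar F)\le\frac C{y^2}+C_y\Big(C\sqrt{\mathbb E_{\mathbb Q}F}+e^{-cN}\Big).$$
Average over $\omega$, and use Jensen's inequality and (21). We obtain $\limsup_N\mathbb P(\xi_{t_N}\in\mathcal B_N)\le C/y^2$. Letting $y\to\infty$ ends the proof. ∎
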